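\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Hol}{\mathcal H}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MaxReg}{\mathrm{MaxReg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Alg}{\textnormal{\textsf{Col-Poly}}}
\newcommand{\Block}{\textnormal{\textsf{Block}}}

\title{Collaborative Min-Max Regret in Smooth Contextual Bandits}
\author{Claude}
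\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how evenly the cost of exploration can be shared in a contextual
bandit with $\beta$-H\"older rewards on $[0,1]^d$, for $\beta>1$ and at least
three arms. Every set of contexts counts as a group. Up to logarithmic factors,
the minimax per-capita regret of the worst group of mass at least $\alpha$ is
\[
\min\Big\{\big(T\alpha^{1-1/\beta}\big)^{-\frac{\beta}{2\beta+d}},\;
T^{-\frac{\beta}{3\beta+d-1}}\Big\}.
\]
Thus the worst-off individual does polynomially worse than the average one, in
contrast with nonparametric regression. We also determine, for every $\alpha$,
the whole trade-off between this regret and the regret of the worst-off
individual. In particular, one policy can be rate-optimal both on average and
for the worst-off individual if and only if $d=1$ or $\beta^2\le 5\beta+2d$.
The upper bounds rest on a geometric estimate of how often a sublevel set of
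finitely many smooth functions can be locally thin.
\end{abstract}

\section{Introduction}

A \emph{bandit algorithm} learns by giving some of its users actions that may
not be the best for them. The usual regret adds up the resulting losses and
ignores who suffers them. In an adaptive clinical trial, for example, a small
total regret is compatible with a rare type of patient being treated badly
throughout. This concern has led to the study of the burden of exploration
\cite{RSVW18,JKL20}. Baek and Farias \cite{BF24} showed that regret-optimal
policies can place the whole burden on the most disadvantaged group.

Blanchard and Goyal \cite{BG25} proposed to minimize the largest regret of any
group, which they called the \emph{collaborative regret}. Their model has a
known, finite list of groups, which have the same mean rewards but different
feasible arms. They found that a group can gain much from exploration done on
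its behalf by groups that know the explored arm to be bad, and they gave a
near-minimax algorithm. They left richer forms of heterogeneity open.

In personalized decision making, users differ through covariates, the rewards
vary with these covariates, and the learner is not given a list of groups to
protect. We study collaborative regret in the standard nonparametric model of
this situation. Contexts lie in $[0,1]^d$, mean rewards are $\beta$-H\"older,
and every set of contexts of probability at least $\alpha$ is a group. The
case $\alpha=1$ is the usual regret, and $\alpha=0$ is the regret of the
worst-off individual.

Smoothness creates a conflict of interest in this model. Estimating a mean
reward at $x$ to accuracy $\eps$ takes about $\eps^{-2}$ pulls within distance
$h=\eps^{1/\beta}$ of $x$. If $\beta\le1$, all users in this neighborhood have
the same gaps as $x$ up to $O(\eps)$, so they can explore at little cost. If
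$\beta>1$, an arm that is in contention at $x$ can have a gap of order
$h\gg\eps$ for almost all of them. The user $x$ then depends on neighbors who
would rather not pull that arm.

\paragraph{Our Contributions.}
We first find the minimax collaborative regret for every $\beta>1$, every
dimension and every group size, up to logarithmic factors
(Theorem~\ref{thm:minimax}). For the worst-off individual it is
$T^{-\beta/(3\beta+d-1)}$ per round. A group of mass $\alpha$ can be treated as
well as a whole population observed for $T\alpha^{1-1/\beta}$ rounds, although
it supplies only $T\alpha$ users. Our algorithm, \Alg, is not told the groups,
and the lower bound holds even for groups announced in advance.

We then determine the price of fairness. For every cap $\eps$ on the regret of
each individual, and every $\alpha$, Theorem~\ref{thm:frontier} gives the best
regret that can still be guaranteed to groups of mass $\alpha$. Protecting
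individuals optimally leaves the average rate unchanged exactly when $d=1$ or
$\beta^2\le5\beta+2d$.

The main difficulty is that the users who can explore an arm cheaply form an
irregular set, which may be thin in several directions and at several scales.
Theorem~\ref{thm:geometry} bounds the number of places where this happens. It
is a statement about smooth functions alone.

\paragraph{Related works.}
The closest work is \cite{BG25}. We take from it the objective, and the
principle that a helper explores at a rate given by its regret budget divided
by its gap. Its guarantees concern finitely many arms with common means, and do
not cover rewards that depend on a context.

Nonparametric contextual bandits were studied for $\beta\le1$ in
\cite{RZ10,PR13} and for $\beta>1$ in \cite{HKM22,GMW22}. These papers treat
the total regret, whose rate without a margin condition is
$T^{-\beta/(2\beta+d)}$ per round. Hu, Kallus and Mao \cite{HKM22} assume that
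the region where each arm is optimal fills a constant fraction of every small
ball centered in it. This rules out the conflict described above, and we make
no such assumption. Standard arguments give two bounds for our objective.
Dividing the average regret by $\alpha$ gives
$T^{-\beta/(2\beta+d)}/\alpha$, and uniform exploration followed by sup-norm
regression \cite{Sto82} gives $T^{-\beta/(3\beta+d)}$. Both are polynomially
suboptimal for small groups.

The loss of the worst subpopulation of a given size is a familiar criterion in
supervised learning \cite{HSNL18,DN21}. Recent work on fair contextual bandits
\cite{ZW26,XWJZY26} minimizes total regret under fairness constraints on the
actions, which is a different question. To our knowledge, none of our rates for
groups of vanishing mass was known. Our algorithm combines phased elimination
with barycentric spanners \cite{AK08} and linear estimators in the style of
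\cite{Don94}. The geometric argument follows Yomdin's method of replacing
smooth functions by semialgebraic ones at small scales \cite{YC04}. It is
related to Remez-type inequalities \cite{BY16}, and its one-dimensional case is
close to the higher-order Glaeser inequalities of \cite{GG13}.

\paragraph{Outline.}
Section~\ref{sec:setup} sets up the model. Section~\ref{sec:main} presents the
algorithm and the theorems, Section~\ref{sec:sketch} outlines the analysis, and
Section~\ref{sec:conclusion} concludes. The appendices contain the complete
proofs.

\section{Formal setup and preliminaries}\label{sec:setup}

Fix a dimension $d\ge1$, a number of arms $K\ge3$, a smoothness $\beta>1$ and a
density bound $c_\nu\ge1$. The constants $c,C$, and those hidden in $\lesssim$
and $\asymp$, depend only on these parameters. The symbol $\lessapprox$ also
hides a constant power of $\log T$. The horizon $T$ is known and exceeds a
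sufficiently large constant. Distances are in the sup-norm $|\cdot|$, and a
\emph{dyadic} number is an integer power of two.

Let $\X=[0,1]^d$. The H\"older ball $\Hol$ consists of the functions on $\X$
whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded
by $1$, those of the highest order being $(\beta+1-\lceil\beta\rceil)$-H\"older
with constant $1$. Let $\Pol$ be the space of polynomials on $\Rbb^d$ of degree
less than $\beta$, and let $D\ge2$ be its dimension.

An instance $\Ical$ consists of a law $\nu$ on $\X$ with density in
$[1/c_\nu,c_\nu]$ and, for each context $x$ and arm $a\in[K]$, a
$1$-subGaussian reward distribution with mean $f_a(x)$, where $f_a\in\Hol$. The
gaps are $\Delta_a(x)=\max_{a'}f_{a'}(x)-f_a(x)$. In round $t$, a policy $\pi$
uses the past observations to choose a rule $\pi_t(\cdot\mid x)$. A user with
an independent context $X_t\sim\nu$ then arrives, pulls an arm drawn from
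$\pi_t(\cdot\mid X_t)$, and reveals a fresh reward $Y_t$.

The per-capita regret at context $x$ is
\[
\Reg(x):=\frac1T\sum_{t=1}^T\sum_{a\in[K]}\pi_t(a\mid x)\,\Delta_a(x).
\]
A \emph{group} is a measurable set $G\subseteq\X$ with $\nu(G)>0$. Its members
incur an expected total regret of $T\,\Ebb\int_G\Reg\,d\nu$. For
$\alpha\in[0,1]$, the collaborative regret and its minimax value are
\[
\MaxReg_\alpha(\pi):=\sup_{\Ical}\,
\Ebb\Big[\sup_{G:\,\nu(G)\ge\alpha}\frac1{\nu(G)}\int_G\Reg\,d\nu\Big],
\qquad
\mathcal R_T(\alpha):=\inf_\pi\MaxReg_\alpha(\pi).
\]
For $\alpha=0$, the inner supremum is the essential supremum of $\Reg$. Our
results are stated in terms of
\[
\eps_\star:=T^{-\frac\beta{3\beta+d-1}},\qquad
r_T(\alpha):=\min\Big\{\big(T\alpha^{1-1/\beta}\big)^{-\frac\beta{2\beta+d}},
\eps_\star\Big\},\qquad
\eta=\eta(\eps):=\frac1{T\eps^{3+(d-1)/\beta}} .
\]
The two terms in $r_T(\alpha)$ are equal at $\alpha=\eps_\star$. For
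$\eps\in[\eps_\star,1]$ we have $\eta\le1$ and $1/T\le\eps\eta\le\eps_\star$.

\section{Main results}\label{sec:main}

\subsection{Algorithm description}

\Alg\ has two parameters: a cap $\eps\in[\eps_\star,1]$ on individual regret,
and a budget $b\in[\eps\eta,\eps]$ that each user may spend on helping others.
It also uses constants $B,W,C_w,c_h,C_\Lambda$, which are fixed in the proofs.

Contexts are rounded to the nearest point of the grid
$Z=\X\cap T^{-2}\Zbb^d$. The \emph{mass} of $S\subseteq Z$ is the probability
that a context is rounded into $S$; it is of order $|S|/|Z|$. Let
$\gamma_{\min}$ be the largest dyadic number that is at most $T^{-1/2}$. For a
dyadic accuracy $\gamma\in[\gamma_{\min},1]$, the bandwidth $h_\gamma$ is the
largest dyadic $h$ with $h^\beta\le c_h\gamma$, where $c_h<1$. The
\emph{$h$-cells} are the dyadic cubes of side $h$ that partition $\X$. These
partitions are nested.

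Each $z\in Z$ has a current \emph{level} $e(z)$, initially $1$, and nested sets
of arms $A_\gamma(z)$ indexed by dyadic $\gamma$. We set $A_\gamma(z)=[K]$ for
$\gamma\ge1$, and use the convention $A_\gamma(z)=A_{e(z)}(z)$ for
$\gamma<e(z)$. A \emph{spanner} of a finite nonempty set $Y$ is a subset $S$ of
at most $D$ points such that $\max_Y|p|\le D\max_S|p|$ for all $p\in\Pol$. One
always exists (Lemma~\ref{lem:spanner}).

The subroutine $\Block(\gamma,a,\delta,m)$ tries to estimate $f_a$ to accuracy
$\gamma$ in about $m$ rounds. It draws on users whose gap is not known to be
much larger than the \emph{slack} $\delta$. Write $h=h_\gamma$.
\begin{enumerate}
\item A \emph{request} is a point $x\in Z$ with $e(x)=\gamma$ and
$a\in A_\gamma(x)$ that does not yet have an estimate
$\hat f_{a,\gamma}(x)$. An $h$-cell is \emph{open} if it contains a request.
\item For each open cell $Q$, let
$Y_Q=\{z\in Z:\dist(z,Q)\le(d+1)h,\ a\in A_{B\delta}(z)\}$. Starting from
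$Y_Q$, remove a spanner of the remaining points
$M=\lceil|Z|/(\gamma^2m)\rceil$ times, or until no point remains. Let $S_Q$ be
the set of removed points. These points are \emph{enlisted}.
\item For $\lceil C_\Lambda m\log T\rceil$ rounds, enlisted users pull $a$.
Every other user $z$ pulls the first arm of $A_{e(z)}(z)$.
\item For each request $x\in Q$, look for weights $w_t$, indexed by the rounds
of this block whose rounded context $z_t$ is in $S_Q$, such that
\begin{equation}\label{eq:weights}
\sum_tw_tp(z_t)=p(x)\ \text{ for all }p\in\Pol,\qquad
\|w\|_1\le W,\qquad \|w\|_2^2\le\frac{\gamma^2}{C_w\log T}.
\end{equation}
The choice of weights does not use the rewards of this block. If such weights
exist, the request is \emph{served}, and $\hat f_{a,\gamma}(x)=\sum_tw_tY_t$.
\item If a point $z$ of level $\gamma$ now has estimates for all arms of
$A_\gamma(z)$, set $e(z)=\gamma/2$. Let $A_{\gamma/2}(z)$ consist of the arms
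of $A_\gamma(z)$ whose estimate is within $3\gamma$ of the largest one.
\end{enumerate}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm} $\Alg(\eps,b)$, stopped after round $T$.\\[1mm]
\textbf{for} epochs $n=1,2,4,\dots$ \textbf{do}\\
\hspace*{5mm}\textbf{for} $\gamma=1,\frac12,\dots,2\gamma_{\min}$ \textbf{do}\\
\hspace*{10mm}\textbf{for} $a\in[K]$ \textbf{do}\\
\hspace*{15mm}run $\Block(\gamma,a,\gamma,n)$ \hfill(\emph{ordinary block})\\
\hspace*{15mm}\textbf{if} $\gamma\ge\eps T/n$ \textbf{then}\\
\hspace*{20mm}run $\Block(\gamma,a,\delta,Tb/\delta)$ for
$\delta=2\gamma,4\gamma,\dots,1$ \hfill(\emph{help blocks})
}}
\end{center}

Help starts when users waiting at level $\gamma$ are about to exceed the cap.
The cheapest helpers are asked first, and costlier ones are asked only in cells
that remain open. Every epoch that starts has $n\le T$, every block in epoch
$n$ has $1\le m\le n$, and there are $O(\log^3T)$ blocks in total.

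\subsection{Worst-case collaborative regret bounds}

\begin{theorem}\label{thm:minimax}
For every $\alpha\in[0,1]$,
\[
\frac{r_T(\alpha)}{\log T}\lesssim\mathcal R_T(\alpha)\lessapprox r_T(\alpha).
\]
The upper bound is attained by $\Alg(1,1/T)$ for all $\alpha\ge\eps_\star$
simultaneously, and by $\Alg(\eps_\star,\eps_\star)$ for all
$\alpha\le\eps_\star$.
\end{theorem}

The value $\eps_\star$ has a simple interpretation. About $Th^d$ users arrive
within distance $h=\eps^{1/\beta}$ of $x$. If their gap is $h$ and their budget
is $\eps$, they can explore a fraction $\eps/h$ of the time. They then supply
the necessary $\eps^{-2}$ pulls exactly when $\eps\ge\eps_\star$.

In regression, passing from average to uniform error costs only a logarithmic
factor \cite{Sto82}. Here it costs a power of $T$ for every $\beta>1$. When
$d=1$ we have $\eps_\star=T^{-1/3}$ for all $\beta$, so smoothness beyond
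Lipschitz continuity improves the average rate and leaves the worst-off rate
unchanged. In any dimension, the exponent of $T\eps_\star$ tends to $2/3$ as
$\beta\to\infty$, the exponent found in \cite{BG25}.

\subsection{The price of protecting every individual}

For $\eps\in[\eps_\star,1]$ and $\alpha\in(0,1]$, define
\[
w_k:=\eps^{1/\beta}\eta^{1/(k-1)},\qquad
H:=\max_{2\le k\le\min(d,\beta)}w_k^{\,k},\qquad
\Phi_T(\alpha,\eps):=r_T(\alpha)+\eps\min\Big\{\eta,\frac H\alpha\Big\}.
\]
The maximum is over integers $k$, and $H=0$ if there is no such integer.

\begin{theorem}\label{thm:frontier}
Let $\eps\in[\eps_\star,1]$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] For a suitable choice of its parameters, \Alg\ satisfies both
$\MaxReg_0\lessapprox\eps$ and $\MaxReg_\alpha\lessapprox\Phi_T(\alpha,\eps)$.
\item[(ii)] Every policy $\pi$ with $\MaxReg_0(\pi)\le\eps$ has
$\MaxReg_\alpha(\pi)\gtrsim\Phi_T(\alpha,\eps)/\log T$.
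\end{enumerate}
\end{theorem}

Multiplying $\eps$ by a polylogarithmic factor changes $\Phi_T$ by at most a
polylogarithmic factor, so the two parts match. To read the formula, suppose
that an arm is in contention only near a set of codimension $k$. The learner
can ask the users within distance $w_k$ of this set to spend their whole budget
$\eps$; these users have mass $w_k^k$. Alternatively, it can ask every user
within one bandwidth to spend the smaller amount $\eps\eta$. The theorem says
that the better of these two plans is optimal.

\begin{corollary}\label{cor:free}
There are policies with both $\MaxReg_0\lessapprox\mathcal R_T(0)$ and
$\MaxReg_1\lessapprox\mathcal R_T(1)$ if and only if $d=1$ or
$\beta^2\le5\beta+2d$. Otherwise, the best average regret compatible with
$\MaxReg_0\lessapprox\mathcal R_T(0)$ is $T^{-(\beta+2)/(3\beta+d-1)}$, up to
logarithmic factors.
\end{corollary}

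\begin{proof}
Apply Theorem~\ref{thm:frontier} with $\alpha=1$ and with $\eps$ within a
polylogarithmic factor of $\eps_\star$. If $d=1$ or $\beta<2$, then $H=0$ and
the stated condition holds. Otherwise
$\Phi_T(1,\eps_\star)=T^{-\beta/(2\beta+d)}+\eps_\star^{1+2/\beta}$. The first
term is at least the second if and only if
$(\beta+2)(2\beta+d)\ge\beta(3\beta+d-1)$, that is, $\beta^2\le5\beta+2d$.
\end{proof}

\subsection{Thin sublevel sets of smooth functions}

Let $h\le1/2$ be dyadic and let $\delta\in[h^\beta,1]$. For an $h$-cell $Q$,
write $Q^+=\{y\in\X:\dist(y,Q)\le dh\}$. Given constants $B$ and $\kappa_0$,
the \emph{thickness} of $Q$ for arm $a$ is
\[
\theta_a(Q,\delta):=h^{-d}\,\inf_{x,p}\,
\vol\{y\in Q^+:\Delta_a(y)\le B\delta,\ |p(y)|\ge\kappa_0\}.
\]
The infimum is over $x\in Q$ with $\Delta_a(x)\le10\delta$ and $p\in\Pol$ with
$p(x)=1$, and $\inf\emptyset=\infty$. Thickness measures the fraction of nearby
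users who can explore $a$ at cost $O(\delta)$ and whose rewards are informative
about $f_a(x)$. The polynomial is needed because many cheap helpers are of
little use if they all lie near the zero set of some $p$ with $p(x)=1$.

\begin{theorem}\label{thm:geometry}
There are constants $\kappa_0,c_0\in(0,1)$ and a dyadic constant $B\ge10$ such
that the following holds for all $f_1,\dots,f_K\in\Hol$, all arms $a$, and all
$h,\delta$ as above. Put $\zeta=\min(1,\delta/h)$.
\begin{enumerate}
\item[(i)] Every $h$-cell has $\theta_a(Q,\delta)\ge c_0\zeta^d$.
\item[(ii)] Let $\varphi>0$ and $k\in\{0,\dots,d\}$. If $k\ge1$, assume
$\varphi\le c_0\zeta^{k-1}$. Then the $h$-cells with
$\theta_a(Q,\delta)<\varphi$ have total volume at most
\[
C\log^C(e/h)\,\Big(\varphi\,(h^\beta/\delta)^k\Big)^{1/(\beta-1)}.
\]
\end{enumerate}
\end{theorem}

No transversality or nondegeneracy is assumed. The proof is in
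Appendix~\ref{app:geometry}.

\section{Proof sketch for the upper bounds}\label{sec:sketch}

The first step shows that the elimination is correct and that a block can fail
only in thin cells.

\begin{lemma}\label{lem:good}
There are constants $W,C_w,c_h$ with the following property. For any fixed
$c_*\in(0,1]$, if the constant $C_\Lambda$ is large enough, then the following
hold with probability at least $1-1/T$.
\begin{enumerate}
\item[(i)] At all times, for all $z\in Z$ and all dyadic $\lambda$,
\[
\{a:\Delta_a(z)\le2\lambda\}\subseteq A_\lambda(z)\subseteq
\{a:\Delta_a(z)\le10\max(\lambda,e(z))\}.
\]
\item[(ii)] If a completed call to $\Block(\gamma,a,\delta,m)$ leaves a request
$x\in Q$ unserved, then $x\in S_Q$ and
$\theta_a(Q,\delta)<c_*/(\gamma^2mh_\gamma^d)$.
\end{enumerate}
\end{lemma}

The second step counts the users who pay. Let $e_n(z)$ be the level of $z$ at
the start of epoch $n$. For $\gamma>\gamma_{\min}$, let $E_{n,\gamma}$ be the
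set of $z$ that have $e_n(z)=\gamma$ or are enlisted in an ordinary block of
level $\gamma$ in epoch $n$. Let $E_{\rm help}$ be the set of $z$ that are ever
enlisted in a help block. Define
\[
\tau(n,\gamma):=\big(n\gamma^{2+d/\beta}\big)^{-\beta/(\beta-1)}.
\]

\begin{lemma}\label{lem:mass}
If $c_*$ is a small enough constant, then on the event of
Lemma~\ref{lem:good}:
\begin{enumerate}
\item[(i)] $E_{n,\gamma}$ has mass $\lessapprox\tau(n,\gamma)$;
\item[(ii)] $E_{n,\gamma}$ is empty if $n\gamma>2\eps T$;
\item[(iii)] if $b=\eps$, then $E_{\rm help}$ has mass
$\lessapprox H+\tau(T,\eps)$.
\end{enumerate}
\end{lemma}

To see where $\tau$ comes from, put $\varphi=1/(n\gamma^{2+d/\beta})$. An
ordinary block enlists a fraction $O(\varphi)$ of each open cell. A cell stays
open only if its thickness is $O(\varphi)$, and by Theorem~\ref{thm:geometry}
such cells fill a fraction $\lessapprox\varphi^{1/(\beta-1)}$ of the cube. The
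product of these fractions is $\tau(n,\gamma)$. Part (iii) uses the sharper
bounds for $k\ge2$: a cell in which cheap helpers did not suffice is thin in
several directions, and such cells are rarer. The regret bounds follow by
summing over levels and epochs.

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithmic factors, the minimax collaborative regret of
smooth contextual bandits for every group size, and its trade-off with the
regret of the worst-off individual. Both are governed by how thin the region
where an arm is nearly optimal can be. Our upper bounds also hold with two
arms, but the lower bound for intermediate group sizes uses a third arm, and
the two-armed rates may be faster. We have not optimized the logarithmic
factors or the dependence on $K$ and $d$. Adapting to an unknown $\beta$ is
another open question.

\appendix

\section{Proofs of the collaborative regret bounds for \Alg}\label{app:upper}

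Let $B,\kappa_0,c_0$ be the constants of Theorem~\ref{thm:geometry}. Since
$|Z|\ge T^2\ge m$, we have $M\asymp|Z|/(\gamma^2m)$. In every block,
\begin{equation}\label{eq:SQ}
\text{$S_Q$ has mass}\ \lesssim\frac{DM}{|Z|}\lesssim\frac1{\gamma^2m}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Every $y\in\X$ lies in the convex hull of a cube of $\lceil\beta\rceil^d$
adjacent grid points. By tensor-product Lagrange interpolation, there is a
constant $c_L\in(0,1]$ such that, for each $p\in\Pol$, one of these points $z$
has $|p(z)|\ge c_L|p(y)|$. Set $W=D/(c_L\kappa_0)$.

\emph{Part (i).} Consider a served request $x$, and let $p$ be the Taylor
polynomial of $f_a$ at $x$. For $z_t\in S_Q$ we have
$|f_a(X_t)-p(z_t)|\lesssim h_\gamma^\beta+T^{-2}$. By \eqref{eq:weights},
\[
\Big|\sum_tw_tf_a(X_t)-f_a(x)\Big|\le CW(c_h\gamma+T^{-2})\le\gamma/2
\]
if $c_h$ is small. Condition on the history before the block and on the
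contexts within it. The arms and weights are then fixed, and the noises are
independent. The weighted noise therefore exceeds $\gamma/2$ in absolute value
with probability at most $2T^{-C_w/8}$. For large $C_w$, a union bound shows
that, with probability at least $1-1/(2T)$, every estimate
$\hat f_{a,\gamma}(x)$ has error at most $\gamma$.

On this event, (i) follows by induction. It holds for $\lambda\ge1$ because all
gaps are at most $2$. Suppose it holds for $\lambda=\gamma=e(z)$, so that
$A_\gamma(z)$ contains an optimal arm. Then step 5 keeps every arm of gap at
most $\gamma$, and only arms of gap at most $5\gamma$. This is the claim for
$\lambda=\gamma/2$. The claim for $\lambda<e(z)$ follows from the one for
$\lambda=e(z)$.

\emph{Part (ii).} The construction of $S_Q$ has the following property.
\begin{equation}\label{eq:peel}
\text{If $y\in Y_Q\setminus S_Q$ and $p\in\Pol$, then $|p(z)|\ge|p(y)|/D$ for
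at least $M$ points $z\in S_Q$.}
\end{equation}
Indeed, $y$ was present when each of the $M$ disjoint spanners was chosen.

Let $x\in Q$ be a request such that $x\notin S_Q$ or
$\theta_a(Q,\delta)\ge c_*/(\gamma^2mh_\gamma^d)$. We claim that, for every
$p\in\Pol$ with $p(x)=1$,
\begin{equation}\label{eq:many}
\big|\{z\in S_Q:|p(z)|\ge1/W\}\big|\ge c\,c_*M.
\end{equation}
Note that $x\in Y_Q$, since $A_\gamma(x)\subseteq A_{B\delta}(x)$. If
$x\notin S_Q$, the claim follows from \eqref{eq:peel}. In the other case, (i)
gives $\Delta_a(x)\le10\delta$. So the set of $y\in Q^+$ with
$\Delta_a(y)\le B\delta$ and $|p(y)|\ge\kappa_0$ has volume at least
$c_*/(\gamma^2m)$. Each such $y$ is within $O(T^{-2})$ of a grid point $z$ with
$|p(z)|\ge c_L\kappa_0$. This point has $\Delta_a(z)\le2B\delta$ and
$\dist(z,Q)\le(d+1)h_\gamma$, so $z\in Y_Q$ by (i). Comparing volumes, there
are at least $c\,c_*M$ such grid points. If they all belong to $S_Q$, then
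\eqref{eq:many} holds. If one does not, apply \eqref{eq:peel} to it.

A set of $c\,c_*M$ grid points receives on average
$\gtrsim c_*C_\Lambda\gamma^{-2}\log T$ contexts during the block. There are
$O(|Z|^D)$ sets of the form in \eqref{eq:many}, since each is determined by the
position of $p$ relative to the $2|Z|$ hyperplanes $p(z)=\pm1/W$ in $\Pol$.
Apply the Chernoff bound conditionally on the history before the block, and
take a union bound over these sets, the cells and the blocks. For large
$C_\Lambda$, with probability at least $1-1/(2T)$, every set satisfying
\eqref{eq:many} in a completed block receives at least
$N:=W^2C_w\gamma^{-2}\log T$ contexts.

On this event, consider the linear functionals $p\mapsto\sum_tw_tp(z_t)$ with
$\|w\|_1\le W$ and $\|w\|_2^2\le W^2/N$. They form a symmetric compact convex
set. Given $p$ with $p(x)=1$, there are $N'\ge N$ rounds with $z_t\in S_Q$ and
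$|p(z_t)|\ge1/W$. Putting $w_t=W\operatorname{sign}(p(z_t))/N'$ on these rounds
gives a functional in the set whose value at $p$ is at least $1$. Hence no
polynomial strictly separates evaluation at $x$ from the set. Evaluation at $x$
therefore belongs to the set, so \eqref{eq:weights} is feasible and $x$ is
served.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
\emph{Part (i).} Since $\tau(1,\gamma)\ge1$, assume $n\ge2$. Let $F_\gamma$ be
the union of the $h_\gamma$-cells with
$\theta_a(Q,\gamma)<2c_*/(\gamma^2nh_\gamma^d)$ for some $a$.
Theorem~\ref{thm:geometry}(ii) with $k=0$ gives
\begin{equation}\label{eq:F}
\vol F_\gamma\lessapprox\big(n\gamma^{2+d/\beta}\big)^{-1/(\beta-1)}.
\end{equation}
Suppose $e_n(z)=\gamma>\gamma_{\min}$. Levels are processed in decreasing
order, so $z$ was an unserved request in an ordinary block of level $\gamma$ in
epoch $n/2$. By Lemma~\ref{lem:good}(ii), its cell $Q$ lies in $F_\gamma$, and
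$z\in S_Q$ in that block. By \eqref{eq:SQ} and \eqref{eq:F}, such points have
mass $\lesssim\vol(F_\gamma)/(\gamma^2nh_\gamma^d)\lessapprox\tau(n,\gamma)$.

Next, a cell that is open at level $\gamma$ in epoch $n$ contains a point with
$e_n(z)=\gamma'\ge\gamma$. This point is in $F_{\gamma'}$, and so is its whole
$h_\gamma$-cell, because the partitions are nested. The set
$\bigcup_{\gamma'\ge\gamma}F_{\gamma'}$ also satisfies the bound \eqref{eq:F}.
Using \eqref{eq:SQ} again, the enlisted points have mass
$\lessapprox\tau(n,\gamma)$.

\emph{Part (ii).} Consider an epoch $n$, a level $\gamma\ge\eps T/n$ and an arm
$a$. Then $\gamma\ge\eps$. Write
\[
h=h_\gamma,\qquad \zeta=\min(1,\delta/h),\qquad
\eta_\gamma=\frac1{T\eps\gamma^{2+(d-1)/\beta}}\le\eta\le1.
\]
The block with slack $\delta$ has $m\ge Tb/\delta$; this includes the ordinary
block, for which $\delta=\gamma$. No new request appears between these blocks.
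For $\delta\le\max(\gamma,h)$ we have $\delta/h\asymp\zeta$. By
Lemma~\ref{lem:good}(ii), a cell that is still open after such a block
satisfies
\begin{equation}\label{eq:open}
\theta_a(Q,\delta)<\frac{c_*\delta}{Tb\gamma^2h^d}
\le c_0\,\zeta\,\eta_\gamma\,\frac\eps b,
\end{equation}
where the last inequality fixes the choice of $c_*$. At
$\delta=\max(\gamma,h)$ we have $\zeta=1$, and the right side is at most $c_0$
because $b\ge\eps\eta$. By Theorem~\ref{thm:geometry}(i), no cell is open after
that block.

Thus a completed epoch $n$ leaves no point at any level $\gamma>\gamma_{\min}$
with $\gamma\ge\eps T/n$. If $n\gamma>2\eps T$, then $n\ge2$, and we can apply
this to epoch $n/2$. At the start of epoch $n$ all levels are below $\gamma$,
so $E_{n,\gamma}$ is empty.

\emph{Part (iii).} Let $b=\eps$, and consider a help block with slack $2\delta$
that has an open cell. By the previous part, $\gamma\le\delta<h$, so
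$\zeta=\delta/h<1$. Let $k\ge2$ be the integer with
\[
\zeta^{k-1}<\eta_\gamma\le\zeta^{k-2}.
\]
By \eqref{eq:open}, the open cells have
$\theta_a(Q,\delta)<c_0\zeta\eta_\gamma\le c_0\zeta^{k-1}$.
Theorem~\ref{thm:geometry}(i) forces $k\le d$, and
Theorem~\ref{thm:geometry}(ii) bounds the volume of these cells. By
\eqref{eq:SQ}, each $S_Q$ has mass
$\lesssim\delta/(T\eps\gamma^2)\asymp\zeta\eta_\gamma h^d$. The mass $\mu$
enlisted in this block therefore satisfies
\[
\mu\lessapprox\zeta\eta_\gamma
\Big(\zeta\eta_\gamma(h^\beta/\delta)^k\Big)^{\frac1{\beta-1}}
=h^k\,\eta_\gamma^{\frac\beta{\beta-1}}\,\zeta^{\frac{\beta-k}{\beta-1}}.
\]
If $k\le\beta$, use $\zeta<\eta_\gamma^{1/(k-1)}$ to get
$\mu\lessapprox(\gamma^{1/\beta}\eta_\gamma^{1/(k-1)})^k$. This expression
decreases with $\gamma$ because $k\le d$. Since $\gamma\ge\eps$, it is at most
$w_k^k\le H$. If $k>\beta$, the bound on $\mu$ is largest at $\delta=\gamma$.
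As $h^\beta\le\gamma$, this gives
\[
\mu\lessapprox(\gamma\eta_\gamma/h)^{\frac\beta{\beta-1}}
\asymp\big(T\eps\gamma^{1+d/\beta}\big)^{-\frac\beta{\beta-1}}\le\tau(T,\eps).
\]
Summing over the $O(\log^3T)$ blocks proves (iii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:minimax} and
\ref{thm:frontier}]
The failure of the event in Lemma~\ref{lem:good} contributes at most $2/T$, so
assume that it holds. Let $x$ be rounded to $z$. By Lemma~\ref{lem:good}(i),
the arm prescribed at $x$ in a block with slack $\delta$ has gap
$\lesssim e(z)+\delta\one[z\text{ is enlisted}]$. An epoch lasts
$\lessapprox n$ rounds, and a help block lasts $\lessapprox Tb/\delta$ rounds.
Hence
\begin{equation}\label{eq:decomp}
\Reg(x)\lessapprox T^{-1/2}
+\sum_n\sum_{\gamma>\gamma_{\min}}\frac{n\gamma}T\one[z\in E_{n,\gamma}]
+b\,\one[z\in E_{\rm help}].
\end{equation}
Lemma~\ref{lem:mass}(ii) now gives $\Reg(x)\lessapprox\eps$ for all $x$, so
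$\MaxReg_0\lessapprox\eps$.

A set of mass $\mu$ fills at most a fraction $\min(1,\mu/\alpha)$ of a group of
mass at least $\alpha$. The inequality
$\min(1,u)\le u^{(\beta-1)/(2\beta+d)}$ gives
\begin{equation}\label{eq:tail}
\gamma\min\{1,\tau(n,\gamma)/\alpha\}
\le\big(n\alpha^{1-1/\beta}\big)^{-\beta/(2\beta+d)}.
\end{equation}
Let $\alpha\ge\eps_\star$. Average \eqref{eq:decomp} over a group, and use
Lemma~\ref{lem:mass}(i), \eqref{eq:tail} and $n\le T$. The first two terms
contribute $\lessapprox r_T(\alpha)$. If $b=\eps\eta$, the third contributes
$\lessapprox\eps\eta$. If $b=\eps$, it contributes
$\lessapprox\eps H/\alpha+r_T(\alpha)$, by Lemma~\ref{lem:mass}(iii) and
\eqref{eq:tail}. The better of these two budgets gives
$\MaxReg_\alpha\lessapprox\Phi_T(\alpha,\eps)$. In particular, the parameters
$(1,1/T)$ give $\MaxReg_\alpha\lessapprox r_T(\alpha)$ for all
$\alpha\ge\eps_\star$.

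For $\alpha\le\eps_\star$, the parameters $(\eps_\star,\eps_\star)$ give
$\MaxReg_\alpha\le\MaxReg_0\lessapprox\eps_\star=r_T(\alpha)$. This completes
both upper bounds.
\end{proof}

\section{Proofs of the lower bounds on the collaborative regret}

We use uniform contexts and standard Gaussian noise. Fix a smooth function
$\psi:\Rbb^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals
$1$ on $[-\frac14,\frac14]^d$. Given a dyadic $h\le1$, a set
$\Qcal\subseteq\X\cap h\Zbb^d$, a function $g$ and signs
$\sigma\in\{\pm1\}^{\Qcal}$, put $s=c_1h^\beta$ and
\[
f_1(x)=s\sum_{q\in\Qcal}\sigma_q\,\psi\Big(\frac{x-q}h\Big),\qquad
f_2=g,\qquad f_a=-g\quad(a\ge3).
\]
We will take $g(x)=c_1L^\beta\sin(\pi x_1/L)$ with $L\le1$, or
$g(x)=c_1(x_1+\dots+x_k)$. For a small constant $c_1$, all these functions are
in $\Hol$. The best arm other than arm $1$ has mean $|g|$.

Fix a policy, and let $R=\MaxReg_\alpha$ be its collaborative regret. Draw
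$\sigma$ uniformly. With expectations that include $\sigma$, let
$\bar r(x)=\Ebb\,\Reg(x)$ and $\bar\pi(x)=\Ebb\,\frac1T\sum_t\pi_t(1\mid x)$.
Define
\[
B_q=\{x\in\X:|x-q|<h/2\},\qquad
V_q=\{x\in\X:|x-q|\le h/4,\ |g(x)|\le s/2\}.
\]
The expected number of pulls of arm $1$ in $B_q$ is $N_q=T\int_{B_q}\bar\pi$.

\begin{lemma}\label{lem:lower}
\textup{(a)} Every measurable $G\subseteq\X$ has
$\int_G\bar r\le R\max(\alpha,\vol G)$.
\textup{(b)} Wherever $|g|\ge2s$, we have $\bar\pi\le2\bar r/|g|$.
\textup{(c)} If $s^2N_q\le1/4$, then $\bar r\ge s/8$ on $V_q$.
\end{lemma}

\begin{proof}
For (a), enlarge $G$ to volume $\alpha$ if necessary. For (b), the gap of arm
$1$ is at least $|g|-s\ge|g|/2$. For (c), let $\sigma'$ be $\sigma$ with the
sign at $q$ flipped. Let $N_q(\sigma)$ be the expected number of pulls of arm
$1$ in $B_q$ under $\sigma$. The Kullback--Leibler divergence between the laws
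of the history under $\sigma$ and $\sigma'$ is at most $2s^2N_q(\sigma)$. By
Pinsker's inequality, their total variation distance is at most
$s\sqrt{N_q(\sigma)}$. At $x\in V_q$, arm $1$ beats all other arms by at least
$s/2$ when $\sigma_q=1$, and has gap at least $s$ when $\sigma_q=-1$. Therefore
\[
\Ebb_\sigma\Reg(x)+\Ebb_{\sigma'}\Reg(x)\ge
\frac s2\Big(1-s\sqrt{N_q(\sigma)}\Big).
\]
Average over $\sigma$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Since $\mathcal R_T$ is non-increasing, we may assume $\alpha\ge\eps_\star$.
Then $r_T(\alpha)\le\alpha$. Let $h$ be the largest dyadic number with
$h^\beta\le c_2r_T(\alpha)$, for a small constant $c_2$. Let $L$ be the largest
dyadic number with $L\le h\alpha^{-1/\beta}$. Then $h\le L\le1$ and
$(h/L)^\beta\asymp\alpha$. Take
\[
g(x)=c_1L^\beta\sin(\pi x_1/L),\qquad
\Qcal=\{q\in\X\cap h\Zbb^d:q_1\in L\Zbb\}.
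\]
With constants independent of $c_2$, we have
\[
|\Qcal|\asymp h^{1-d}/L,\qquad
\vol\{|g|\le us\}\lesssim u\alpha\ \ (u>0),\qquad
\vol V_q\asymp h^\beta L^{1-\beta}h^{d-1}\asymp\alpha/|\Qcal|.
\]
If $R>s/\log T$, we are done. Otherwise, split $\{|g|>2s\}$ into $O(\log T)$
shells $\{2^is<|g|\le2^{i+1}s\}$. Lemma~\ref{lem:lower}(a) and (b) give
\[
\sum_qN_q\le T\int_\X\bar\pi\lesssim
T\alpha+T\sum_i\frac{R\,2^i\alpha}{2^is}\lesssim T\alpha.
\]
The average of $s^2N_q$ over $q$ is thus
$\lesssim T\alpha^{1-1/\beta}h^{2\beta+d}\le c_2^{2+d/\beta}$, and is at most
$1/8$ for small $c_2$. So Lemma~\ref{lem:lower}(c) applies to at least half of
the points $q$. The set $V=\bigcup_qV_q$ then has $\int_V\bar r\gtrsim s\alpha$
and $\vol V\lesssim\alpha$. Lemma~\ref{lem:lower}(a) gives
$R\gtrsim s\asymp r_T(\alpha)$.
\end{proof}

This argument uses only $O(\log T)$ groups, and they depend neither on $\sigma$
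nor on the policy. The bound therefore holds even if these groups are announced
and no other group has to be protected.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(ii)]
By Theorem~\ref{thm:minimax}, it suffices to show that, for each integer $k$
with $2\le k\le\min(d,\beta)$,
\begin{equation}\label{eq:goal}
\eps\min\{\eta,w_k^k/\alpha\}\lesssim R+r_T(\alpha).
\end{equation}
Let $C_2$ be a large constant.

\emph{Case 1: $w_k\le C_2\eps$.} We have
$1/(T\eps^{2+d/\beta})=\eta\eps^{1-1/\beta}
=(w_k/\eps)^{k-1}\eps^{k(1-1/\beta)}$. Since $k\le\beta$, we also have
$(k-1)\beta/(\beta-1)\le k$. Hence
\[
\tau(T,\eps)=\eps^k(w_k/\eps)^{(k-1)\beta/(\beta-1)}\gtrsim w_k^k.
\]
By \eqref{eq:tail}, the left side of \eqref{eq:goal} is
$\lesssim(T\alpha^{1-1/\beta})^{-\beta/(2\beta+d)}$. It is also at most
$\eps\eta\le\eps_\star$. So it is $\lesssim r_T(\alpha)$.

\emph{Case 2: $w_k>C_2\eps$.} As $w_k\le\eps^{1/\beta}$, the cap $\eps$ is then
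smaller than a constant of our choice. We can therefore pick a dyadic $h\le1$
with $8\eps<s\le2^{\beta+3}\eps$. Take
\[
g(x)=c_1(x_1+\dots+x_k),\qquad
\Qcal=\{q\in\X\cap h\Zbb^d:q_1=\dots=q_k=0\}.
\]
Then $|\Qcal|\asymp h^{k-d}$ and $\vol\{g\le u\}\lesssim u^k$, and $g\le Ch$ on
every $B_q$. The cap gives $\bar r\le\eps<s/8$ almost everywhere. Each $V_q$
has positive volume, so Lemma~\ref{lem:lower}(c) forces $N_q>1/(4s^2)$ for all
$q$. Thus
\begin{equation}\label{eq:need}
\int_{g\le Ch}\bar\pi\gtrsim\frac{h^{k-d}}{T\eps^2}
\asymp\eps\eta h^{k-1}\asymp\eps w_k^{k-1}.
\end{equation}
Let $w=c_3w_k$ for a small constant $c_3$, and take $C_2$ large enough that
$w\ge2s$. By Lemma~\ref{lem:lower}(b) and $k\ge2$,
\[
\int_{g\le w}\bar\pi\lesssim s^k+\eps\int_{g\le w}\frac1g\lesssim\eps w^{k-1}.
\]
For small $c_3$, this is at most half of the lower bound in \eqref{eq:need}.
Cover the remaining region by the shells $\{u<g\le2u\}$, with $u=w,2w,\dots$
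and $u\le Ch$. Lemma~\ref{lem:lower}(a) and (b) give
\[
\eps w_k^{k-1}\lesssim\sum_u\frac{R(\alpha+u^k)}u
\lesssim R\Big(\frac\alpha{w_k}+h^{k-1}\Big).
\]
Since $w_k^{k-1}\asymp\eta h^{k-1}$, this proves \eqref{eq:goal}.
\end{proof}

\section{Proof of the bound on thin sublevel sets}\label{app:geometry}

We prove Theorem~\ref{thm:geometry}, using the facts (S1)--(S4) stated in
Appendix~\ref{app:helper}. Write $\Delta=\Delta_a=\max_jg_j$, where
$g_j=f_j-f_a$. This function is nonnegative and $2d$-Lipschitz. By Taylor's
theorem, if $P_j\in\Pol$ is the Taylor polynomial of $g_j$ at $x_0\in\X$, then
on $\{y\in\X:|y-x_0|\le2\ell\}$,
\begin{equation}\label{eq:taylor}
|g_j-P_j|\le C_0\ell^\beta
\qquad\text{and}\qquad
g_j-P_j\text{ is $C_0\ell^{\beta-1}$-Lipschitz}.
\end{equation}
Let $C_1=2C_0+1$, and let $B\ge10+dC_1$ be dyadic. Choose
$\kappa\in(0,1/(2D)]$ such that every univariate polynomial of degree less than
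$\beta$ with value $1$ at $0$ exceeds $\kappa$ in absolute value somewhere on
$[1/D,1]$. This is possible by equivalence of norms. Set $\kappa_0=\kappa^d$.

For $I\subseteq[d]$, let $\X_I(x)$ be the set of points of $\X$ that agree with
$x$ in all coordinates outside $I$. For $I\ne\emptyset$ and $0<\rho\le h$,
define the shell
\[
\Sigma_{I,\rho}(x)=\{y\in\X_I(x):\rho/D\le|y-x|\le\rho\}.
\]
We call $x\in\X$ \emph{$(I,\rho)$-isolated} if $\Delta(x)\le B\delta$ and there
is $p\in\Pol$ with $p(x)=1$ such that
\[
|p(y)|\le\kappa\quad\text{for all }y\in\Sigma_{I,\rho}(x)
\text{ with }\Delta(y)\le\Delta(x)+\delta.
\]
An isolated point can exist only if $\rho>\delta/(2d)$. Indeed, otherwise
$\Delta\le\Delta(x)+\delta$ on the whole shell. As $\rho\le1/2$, the shell
contains one of the segments $x\pm[\rho/D,\rho]e_i$ with $i\in I$, and this
contradicts the choice of $\kappa$.

For an $h$-cell $Q$ and $k\in[d]$, let $\rho_k(Q)$ be the smallest dyadic
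$\rho<h$ such that $Q^+$ contains an $(I,\rho)$-isolated point with $|I|=k$.
If there is none, let $\rho_k(Q)=h$. Isolation is inherited by nonempty subsets
of $I$, so $\rho_1(Q)\le\dots\le\rho_d(Q)$. The next lemma shows that these
numbers act as the widths of the sublevel set.

\begin{lemma}\label{lem:volume}
Every $h$-cell satisfies
$\theta_a(Q,\delta)\gtrsim\prod_{k=1}^d\big(\rho_k(Q)/h\big)$.
\end{lemma}

\begin{proof}
Write $\rho_k=\rho_k(Q)$. Fix $p\in\Pol$, and let
$\Omega=\{y\in Q^+:\Delta(y)\le B\delta,\ |p(y)|\ge\kappa^d\}$. Call $x\in\X$
\emph{$k$-admissible} if
\[
\dist(x,Q)\le(d-k)h,\qquad
\Delta(x)\le\big(10+(d-k)C_1\big)\delta,\qquad
|p(x)|\ge\kappa^{d-k}.
\]
We prove by induction on $k$ that, if $x$ is $k$-admissible and $|I|=k$, then
$\Omega\cap\X_I(x)$ has $k$-dimensional volume $\gtrsim\rho_1\cdots\rho_k$. The
case $k=d$ gives the lemma. The case $k=0$ says that $x\in\Omega$, which is
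true.

Let $k\ge1$. With the Taylor polynomials $P_j$ at $x$, define
\[
S=\Big\{y\in\X_I(x):|y-x|\le h,\ \
\max_jP_j(y)\le\Delta(x)+(C_0+1)\delta,\ \ |p(y)|\ge\kappa|p(x)|\Big\}.
\]
By \eqref{eq:taylor} and $h^\beta\le\delta$, every point of $S$ is
$(k-1)$-admissible. By (S1), $S$ has at most $N$ connected components, for a
constant $N$.

For each dyadic $\rho<\rho_k$, the point $x$ is not $(I,\rho)$-isolated.
Applying this to $p/p(x)$ gives $y\in\Sigma_{I,\rho}(x)$ with
$\Delta(y)\le\Delta(x)+\delta$ and $|p(y)|>\kappa|p(x)|$. This point lies in
$S$. Take such a point for each of the radii $\rho_k/D_1^{\,i}$,
$i=1,\dots,N+1$, where $D_1\ge2D$ is a dyadic constant. Their distances from
$x$ differ pairwise by $\gtrsim\rho_k$, and two of them lie in the same
component of $S$. So the projection of $S$ on some coordinate $i\in I$ contains
an interval of length $\gtrsim\rho_k$. Above each value in this interval, pick
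a point $y\in S$ and apply the induction hypothesis to $y$ and
$I\setminus\{i\}$. Fubini's theorem completes the step.
\end{proof}

We next show that points isolated in $k$ directions behave like a set of
codimension $k$, below a scale determined by $\rho$.

\begin{lemma}\label{lem:cover}
Let $|I|=k\ge1$, let $\delta/(2d)<\rho\le h$, and put
$L=(\delta/\rho)^{1/(\beta-1)}$, so that $h\le L\lesssim1$. If
$h\le\ell'\le\ell\le L$, then the $(I,\rho)$-isolated points in any cube of
side $\ell$ can be covered by $C\log^C(e/h)\,(\ell/\ell')^{d-k}$ cubes of side
$\ell'$.
\end{lemma}

\begin{proof}
We first prove the bound $C(\ell/\ell')^{d-k}$ under the extra assumption
\begin{equation}\label{eq:step}
\ell'\ge\ell\,(\ell/L)^{\beta-1}=\rho\ell^\beta/\delta.
\end{equation}
We may assume $C_0\ell^{\beta-1}\rho\le\delta/2$, since otherwise
$\ell'\gtrsim\ell$ and the bound is trivial.

\emph{Step 1: a semialgebraic relaxation.} Let $R$ be the cube, and take the
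Taylor polynomials $P_j$ at a point of $R\cap\X$. Then \eqref{eq:taylor} holds
at all points of $\X$ within distance $\rho$ of $R$. Put
$V=B\delta+C_0\ell^\beta$, and define $u:\Rbb^d\to\Rbb^K$ by
$u_j=\max(P_j,-V)$. For $x\in R\cap\X$ and $y\in\X$ with $|y-x|\le\rho$,
\begin{equation}\label{eq:flat}
|u(y)-u(x)|\le\delta/2\quad\Longrightarrow\quad\Delta(y)\le\Delta(x)+\delta.
\end{equation}
To check this, fix $j$. If $P_j(x)\ge-V$, then $P_j(y)\le P_j(x)+\delta/2$, and
the Lipschitz bound in \eqref{eq:taylor} gives $g_j(y)\le g_j(x)+\delta$. If
$P_j(x)<-V$, then $P_j(y)\le-V+\delta/2$, so $g_j(y)\le\delta/2$.

Let $U$ be the set of $x\in R\cap\X$ with $|u(x)|\le V$ for which some
$p\in\Pol$ satisfies $p(x)=1$ and
\[
|p(y)|\le\kappa\quad\text{for all }y\in\Sigma_{I,\rho}(x)
\text{ with }|u(y)-u(x)|\le\delta/2.
\]
The set $U$ is semialgebraic of bounded complexity. By \eqref{eq:flat} and the
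choice of $V$, it contains all the $(I,\rho)$-isolated points of $R$.

\emph{Step 2: the slices of $U$ have small components.} Consider an arc of
diameter exactly $\rho$ in a slice $U\cap\X_I(x)$. Some coordinate ranges over
an interval of length $\rho$ on this arc. So the arc contains points
$x^0,\dots,x^D$ whose pairwise distances lie in $[\rho/D,\rho]$. Let
$p_0,\dots,p_D$ be polynomials witnessing that these points are in $U$. Suppose
that $|u(x^i)-u(x^j)|\le\delta/2$ for all $i,j$. Then the matrix
$(p_i(x^j))_{i,j}$ has diagonal entries $1$, and its other entries are at most
$1/(2D)$ in absolute value. It is therefore invertible, which is impossible
because $\dim\Pol=D$. Hence $u$ varies by more than $\delta/2$ on every such
arc.

By (S2), two points in the same component of a slice are joined in that slice
by a path along which each $P_j$, and hence each $u_j$, has $O(1)$ monotone
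pieces. As $|u|\le V$ on $U$, the total variation of $u$ along the path is
$\lesssim V$. Cut the path into consecutive arcs of diameter $\rho$, followed
by one arc of diameter at most $\rho$. By the previous paragraph there are
$\lesssim V/\delta$ arcs. Every component thus has diameter
\[
\lesssim\rho V/\delta\lesssim\rho+\rho\ell^\beta/\delta\lesssim\ell'.
\]

\emph{Step 3: covering $U$.} By Step 2 and (S1), each slice of $U$ lies within
distance $\ell'$ of $N=O(1)$ points of the same slice of $R$. This property of
an $N$-tuple of points is expressed by a first-order formula of bounded
complexity. By (S3), the $N$ points can be chosen as semialgebraic functions of
the $d-k$ coordinates outside $I$. Together they sweep out a subset of $R$ of
bounded complexity and dimension at most $d-k$, and $U$ lies within distance
$\ell'$ of this subset. By (S4), $U$ is covered by $C(\ell/\ell')^{d-k}$ cubes
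of side $\ell'$.

\emph{Step 4: iteration.} We now remove assumption \eqref{eq:step}. The lemma
is trivial if $\ell'\ge\ell/2$. Otherwise, halve $\ell$ at the cost of a
constant factor, so that $\ell/L\le1/2$. The bound just proved lets us replace
the ratio $\ell/L$ by $\max\{(\ell/L)^\beta,\ell'/L\}$. Since
$\ell'/L\gtrsim h$, we reach side $\ell'$ after $O(1+\log\log(e/h))$
replacements. The factors $(\ell/\ell')^{d-k}$ telescope, and the constants
multiply to at most $C\log^C(e/h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Classify the cells by their vector of widths $(\rho_1,\dots,\rho_d)$. Each
width is a dyadic number in $[h^\beta/(2d),h]$, so there are $O(\log^d(e/h))$
classes. Fix a class. Let $F$ be the union of its cells, and let $j$ be the
number of widths smaller than $h$. These widths exceed $\delta/(2d)$, so
Lemma~\ref{lem:volume} gives a constant $c_0$ with
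\begin{equation}\label{eq:theta}
\theta_a(Q,\delta)\ge c\prod_{i=1}^j\frac{\rho_i}h\ge c_0\zeta^j
\qquad\text{for all cells $Q$ of the class.}
\end{equation}
This proves (i).

For $i\le j$, let $L_i=(\delta/\rho_i)^{1/(\beta-1)}$, and put $L_{j+1}=h$.
Then $L_1\ge\dots\ge L_{j+1}$. For each $i\le j$, every point of $F$ is within
distance $(d+1)h$ of an $(I,\rho_i)$-isolated point with $|I|=i$. There are
$O(1)$ sets $I$, and all cubes in Lemma~\ref{lem:cover} have side at least $h$.
So the part of $F$ in any cube of side $L_i$ is covered by
$C\log^C(e/h)(L_i/L_{i+1})^{d-i}$ cubes of side $L_{i+1}$. Start from a cover
of $\X$ by $O(L_1^{-d})$ cubes of side $L_1$, and apply this for
$i=1,\dots,j$. Up to a factor $C\log^C(e/h)$, the volume of $F$ is at most
\[
h^dL_1^{-d}\prod_{i=1}^j\Big(\frac{L_i}{L_{i+1}}\Big)^{d-i}
=\prod_{i=1}^j\frac h{L_i}
=\bigg(\Big(\frac{h^\beta}\delta\Big)^j\prod_{i=1}^j\frac{\rho_i}h
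\bigg)^{1/(\beta-1)}.
\]
Suppose the class contains a cell with $\theta_a(Q,\delta)<\varphi$. Then
\eqref{eq:theta} gives $\prod_{i\le j}(\rho_i/h)\lesssim\varphi$. If $k\ge1$,
it also gives $\zeta^j<\zeta^{k-1}$. So $j\ge k$ in all cases, and
$(h^\beta/\delta)^j\le(h^\beta/\delta)^k$. Summing over these classes proves
(ii).
\end{proof}

\section{Helper results}\label{app:helper}

\subsection{Spanners}

The following is the barycentric spanner argument of \cite{AK08}.

\begin{lemma}\label{lem:spanner}
Every finite nonempty set $Y\subseteq\Rbb^d$ has a spanner.
\end{lemma}

\begin{proof}
The evaluation functionals at the points of $Y$ span a subspace of the dual of
$\Pol$. Among the bases of this subspace made of such functionals, choose one
whose determinant is largest in absolute value, and let $S$ be its set of at
most $D$ points. By Cramer's rule, evaluation at any $y\in Y$ is a combination
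of this basis with coefficients in $[-1,1]$. Hence $|p(y)|\le D\max_S|p|$.
\end{proof}

\subsection{Semialgebraic sets}

A set has \emph{bounded complexity} if it is defined by a first-order formula
over the reals in which the number of variables, the number of polynomials and
their degrees are bounded in terms of $d,\beta,K$. The coefficients are
arbitrary. Such a set is semialgebraic by the Tarski--Seidenberg theorem. We
use the following standard facts about a set $S$ of bounded complexity; see
\cite[Chapters 3, 4, 6, 9]{vdD98} and \cite[Chapters 4, 5]{YC04}.
\begin{enumerate}
\item[(S1)] $S$ has $O(1)$ connected components.
\item[(S2)] Two points in the same component are joined in $S$ by a continuous
path whose graph has bounded complexity. In particular, a polynomial of bounded
degree has $O(1)$ monotone pieces along this path.
\item[(S3)] If $S\subseteq\Rbb^m\times\Rbb^n$, then $S$ contains the graph of a
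map defined on its projection to $\Rbb^m$, and this graph can be taken of
bounded complexity. The graph and its coordinate projections have dimension at
most $m$.
\item[(S4)] If $S$ has dimension at most $m$ and lies in a cube of side $\ell$,
then for $0<\ell'\le\ell$ it can be covered by $O((\ell/\ell')^m)$ cubes of
side $\ell'$.
\end{enumerate}
None of the bounds depends on the coefficients. For (S1)--(S3), this follows by
treating the coefficients as extra variables, and applying Hardt's triviality
theorem and definable choice to the finitely many resulting families.

\end{document}
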